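\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\V{\mathcal{V}}
\newcommand\E{\mathcal{E}}
\newcommand\I{\mathcal{I}}
\newcommand\K{\mathcal{K}}
\newcommand\A{\mathcal{A}}
\newcommand\N{\mathcal{N}}
\newcommand\Po{\mathcal{P}}
\newcommand\Ra{\mathcal{R}}
\newcommand\R{\mathbb{R}}
\newcommand\Ex{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\one{\mathbf{1}}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Product-Form Stochastic Matching Models\\ with Scores and Exchange Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a stochastic matching model in which items of finitely many classes arrive according to independent Poisson processes, and compatibility is given by a strongly connected directed graph. Each item points to the compatible item with the largest sum of waiting time and a non-positive score attached to the two classes, provided that this sum is non-negative. Items leave when their pointers form a cycle. If the graph and the scores are symmetric, a cycle contains at most two items; with zero scores and no loops, the policy is then first-come-first-matched. We prove that the product form known for that policy extends to every such directed graph and every choice of scores, and that all these policies are maximally stable. In a stable system, the matching rates are the logarithmic derivatives of the normalization constant, and every positive solution of the conservation equations is achieved by some choice of scores. We obtain similar results for the bipartite model with paired arrivals, with symmetric scores and waiting times measured by randomized clocks.
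\end{abstract}

\section{Introduction}

In a stochastic matching model, items arrive over time and wait until they can leave together with compatible items. Such models describe waiting lists for housing and organs, as well as exchange programs in which every participant both gives and receives. The operator of such a system wants to know how long items wait, who is matched with whom, and how the matching policy affects these two outcomes.

Exact answers are available under the first-come-first-matched (FCFM) policy. For the bipartite model of~\cite{CKW09}, product-form stationary distributions were obtained in~\cite{AW12,ABMW17}, and Comte and Dorsman~\cite{CD21} turned them into recursions for the normalization constant, the waiting probabilities, and the mean waiting times. The non-bipartite model was solved in~\cite{MBM21,C21}. As noted in~\cite{MM22}, FCFM is an exception in this respect, and stationary distributions under other policies are in general unknown.

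This theory leaves out two features of the applications. First, FCFM has no parameter, so that the operator cannot favor good matches over poor ones. A common remedy is to add a match-dependent \emph{score} to the waiting time. Such rules have been studied through a fluid model, in systems where only one side waits~\cite{DMN21}. Second, compatibility in an exchange program is \emph{directed}. In kidney exchange for instance, three patient-donor couples may be able to trade in a cycle even if no two of them can trade with one another. Stability criteria are known for multi-way matching~\cite{M26,NB26}, but they do not give stationary distributions.

We show that the product form survives both extensions. We consider the policy that ranks items by waiting time plus score and lets them leave along top trading cycles~\cite{SS74}. For Poisson arrivals and any strongly connected compatibility graph, we find its stationary distribution and prove that it is stable whenever some policy is (Theorem~\ref{theo:main}). In the stable case, we then derive the waiting-time distributions and matching rates (Corollary~\ref{coro:waiting} and Theorem~\ref{theo:rates}), and we prove that the scores can be tuned to achieve any feasible vector of positive matching rates (Theorem~\ref{theo:design}). FCFM is therefore one member of an exactly solvable family that covers the relative interior of the set of feasible matching rates. To our knowledge, this is the first product form on general graphs for score-based matching in which all items may wait, and the first for exchange cycles of more than two items.

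The paper is organized as follows. Section~\ref{sec:model} defines the model and states the product form, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:performance} derives performance metrics and adapts the results to the paired arrivals of~\cite{ABMW17,CD21}. Section~\ref{sec:numerical} works out two small examples.

\section{Model and main result} \label{sec:model}

Section~\ref{subsec:model} introduces the model and the policy, and Section~\ref{subsec:markov} the associated Markov process. The main result is stated in Section~\ref{subsec:steady}.

\subsection{Model and notation} \label{subsec:model}

\paragraph{Directed compatibility graph}

Consider a set $\V$ of $n$ classes and a strongly connected directed graph $(\V, \E)$ with $\E \neq \emptyset$. An arc $(i,j) \in \E$ means that a class-$i$ item can give to a class-$j$ item. Loops are allowed, and a loop $(i,i)$ lets a class-$i$ item leave alone. Class-$i$ items arrive according to an independent Poisson process with rate $\lambda_i > 0$, and we let $\Lambda = \sum_i \lambda_i$. The class and arrival time of an item $v$ are denoted by $c_v$ and $a_v$.

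\paragraph{Earliest-offer policy}

Each arc $(i,j)$ has a \emph{delay} $d_{ij} \in [0,\infty)$, and we let $d_{ij} = \infty$ if $(i,j) \notin \E$. The policy consists of three rules:
\begin{enumerate}
\item An item $w$ makes an \emph{offer} to class $j$ at time $a_w + d_{c_w j}$. This offer stands as long as $w$ is present.
\item Each class-$j$ item \emph{points} to the item that made the earliest standing offer to class $j$, if any.
\item When pointers form a cycle, the items of this cycle leave, each receiving from the item it points to. Pointers are then updated, and this rule is repeated until no cycle remains.
\end{enumerate}
In other words, class $j$ ranks a class-$i$ item by its waiting time plus the score $-d_{ij}$. Only the oldest item of a class can be pointed to, so that the items of each class leave in their order of arrival.

\begin{remark} \label{rem:symmetric}
Suppose that $d_{ij} = d_{ji}$ for all $i, j \in \V$. Then every cycle has at most two items. Indeed, in a longer cycle, each item would strictly prefer its successor to its predecessor, and the sum of these inequalities reads $0 < 0$. We thus obtain a policy for pairwise matching on an undirected graph, with one score per edge. If in addition there is no loop and all delays are zero, an incoming item leaves at once with the oldest compatible item, if any. This is FCFM.
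\end{remark}

\paragraph{Circuit notation}

We call \emph{circuit} a simple directed cycle of $(\V,\E)$, loops included, and keep the word \emph{cycle} for items. For a circuit $\gamma$, we let $\one_\gamma \in \R^\V$ be the indicator vector of its classes. For $u \in \R^\V$, $d \in \R^\E$, and a circuit or path $\gamma$, we let $u(\gamma)$ (resp.\ $d(\gamma)$) be the sum of $u$ over the classes of $\gamma$ (resp.\ of $d$ over its arcs). Paths are simple and may consist of a single class. For each $d \in \R^\E$, we define
\begin{equation} \label{eq:Z}
\Po(d) = \{u \in \R^\V : u(\gamma) + d(\gamma) > 0 \text{ for each circuit } \gamma\},
\qquad
Z(d) = \Big(\prod_{i \in \V} \lambda_i\Big) \int_{\Po(d)} e^{-\lambda \cdot u} \, du.
\end{equation}
For $\A \subseteq \V$, we write $\lambda(\A) = \sum_{i \in \A} \lambda_i$ and let $\N(\A)$ be the set of out-neighbors of $\A$. The $\ell_1$ norm is denoted by $|\cdot|$.

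\subsection{Markov process} \label{subsec:markov}

\paragraph{System state}

The state is the finite set $W$ of couples $(c_w, a_w)$ of present items, with time measured from the current instant, so that $-a_w \ge 0$ is the age of $w$. Its evolution is a Markov process on the \emph{cycle-free} states, those in which pointers form no cycle. The age of the earliest standing offer to class $j$, taken to be zero if there is none, is
\[
y_j(W) = \max\Big(0, \ \max_{w \in W} \, (-a_w - d_{c_w j})\Big).
\]

\paragraph{Reference measure}

Densities are taken with respect to the measure $m$ on finite subsets of $\V \times \R$ given by
\[
\int \varphi \, dm = \sum_{k \ge 0} \frac{1}{k!} \sum_{c \in \V^k} \lambda_{c_1} \cdots \lambda_{c_k} \int_{\R^k} \varphi(\{(c_1,a_1), \ldots, (c_k,a_k)\}) \, da.
\]
Its restriction to the subsets of $\V \times (-\infty, T]$ is denoted by $m_T$. The empty state $\varnothing$ has mass one.

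\subsection{Stability condition and stationary distribution} \label{subsec:steady}

We call the system \emph{stable} if, starting from $\varnothing$, the law of its state converges in total variation.

\begin{theorem} \label{theo:main}
For each $d \in [0,\infty)^\E$, the measure
\begin{equation} \label{eq:nu}
\nu(dW) = \one\{W \text{ is cycle-free}\} \prod_{j \in \V} e^{-\lambda_j y_j(W)} \, m_0(dW)
\end{equation}
is invariant under the earliest-offer policy, and its total mass is $Z(d)$. The system is stable if and only if
\begin{equation} \label{eq:stability}
\lambda \text{ lies in the interior, in $\R^\V$, of the convex cone spanned by the vectors } \one_\gamma.
\end{equation}
In this case, the limiting distribution is $\pi = \nu / Z(d)$, and in particular $\pi(\varnothing) = 1/Z(d)$. If \eqref{eq:stability} fails, no policy that removes items along circuits is stable.
\end{theorem}

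\begin{remark}
If $d = 0$, whether a state is cycle-free depends only on its sequence $(c_1, \ldots, c_k)$ of classes, oldest first. Integrating~\eqref{eq:nu} over the gaps between consecutive ages gives, for each cycle-free sequence,
\begin{equation} \label{eq:word}
\pi(c_1, \ldots, c_k) = \pi(\varnothing) \prod_{p=1}^k \frac{\lambda_{c_p}}{\lambda(\N(\{c_1, \ldots, c_p\}))}.
\end{equation}
For an undirected graph without loops, this is the result of~\cite{MBM21}. For a directed graph, the formula is the same, but the state space and the transitions are different. In particular, one arrival may trigger several cycles.
\end{remark}

\section{Product form by time reversal} \label{sec:proof}

Since the removal of a cycle may create other cycles, the balance equations are hard to verify directly. We instead use a change of variables that maps the possible histories of a state to the runs of a reversed system. Sections~\ref{subsec:runs} and~\ref{subsec:exchange} set up this argument, Section~\ref{subsec:invariance} carries it out, and Section~\ref{subsec:constant} completes the proof of Theorem~\ref{theo:main}. Readers who mainly want the formulas may go to Section~\ref{sec:performance}.

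\subsection{Configurations and runs} \label{subsec:runs}

It is convenient to include future arrivals in the state and to give each class its own clock. A \emph{configuration} is a set $\omega \subseteq \V \times \R$ with finitely many items before any given time. It is \emph{complete} if it has infinitely many items of each class. We always assume that distinct items never make simultaneous offers to the same class, which holds almost everywhere for the measures below.

A \emph{horizon} is a vector $\tau \in (\R \cup \{\infty\})^\V$. It is \emph{proper} if at least one coordinate is finite, and \emph{infinite} otherwise. At horizon $\tau$, the class-$j$ items point to the item $w$ that minimizes $a_w + d_{c_w j}$, provided that this minimum is finite and at most $\tau_j$. We let
\[
q^\tau_j(\omega) = \min\Big(\tau_j, \ \min_{w \in \omega} \, (a_w + d_{c_w j})\Big).
\]
A \emph{run} is a finite sequence of cycles, each being a cycle of what remains once the previous ones are removed. A run at horizon $\tau$ is also a run at each horizon $\tau' \ge \tau$. Part~(a) below is the classical fact that the order of removal is irrelevant, which also underlies cycle popping~\cite{W96}.

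\begin{lemma} \label{lem:runs}
Fix a configuration and a horizon.
\begin{itemize}
\item[(a)] If $R$ and $R'$ are runs, each cycle of $R'$ either appears in $R$ or is disjoint from all cycles of $R$. Appending the cycles of the second kind to $R$ yields a run.
\item[(b)] If the configuration is complete and the horizon is proper, cycles cannot be removed forever.
\item[(c)] If the configuration is complete and the horizon is infinite, each item is removed by some run.
\end{itemize}
\end{lemma}

\begin{proof}
Two cycles of a configuration are equal or disjoint, and a cycle remains a cycle when other items are deleted. This gives~(a) if $R$ has one cycle, and the general case follows by induction on the length of $R$.

Now consider an infinite sequence of removals, and let $\A \subsetneq \V$ be the set of classes that lose only finitely many items. If $i \in \A$, some class-$i$ item $w$ stays forever. For $(i,j) \in \E$, the removed class-$j$ items then point to distinct items with arrival times at most $a_w + d_{ij}$, so that $j \in \A$. Strong connectivity implies $\A = \emptyset$. The same counting shows that $j \in \A$ if $\tau_j < \infty$, which proves~(b). At the infinite horizon, the first item of each class points to the first item of some class, so that there is always a cycle. An infinite sequence of removals therefore exists. Since $\A = \emptyset$ and each class is removed in order, it removes every item.
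\end{proof}

For a complete configuration $\omega$ and a proper horizon $\tau$, all maximal runs thus have the same cycles and leave the same configuration $S_\tau \omega$. Moreover, $S_{\tau'} S_\tau = S_{\tau'}$ if $\tau \le \tau'$. Suppose that $\omega$ consists of the initial state and all later arrivals. As delays are non-negative, an item that arrives after time $t$ is not pointed to at horizon $t\one = (t, \ldots, t)$. The items present at time $t$ are therefore those of $S_{t\one}\omega$ that have arrived by time $t$.

\subsection{Exchange transformation} \label{subsec:exchange}

A finite configuration $H$ \emph{clears} if a run at the infinite horizon removes all its items. In this case, let $\sigma(v)$ be the item that $v$ points to when it leaves. We replace the arrival time of each item with the time of the offer that it accepts:
\begin{equation} \label{eq:exchange}
p_v = a_{\sigma(v)} + d_{c_{\sigma(v)} c_v}, \qquad H^* = \{(c_v, p_v) : v \in H\}.
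\end{equation}
Under FCFM, this swaps the positions of matched items, which is the exchange transformation of~\cite{ABMW17}.

We define \emph{reverse runs} on a set of couples $(c_v, p_v)$ by letting each class-$i$ item point to the item $v$ that maximizes $p_v - d_{i c_v}$, if this maximum is finite. These are the runs, at the infinite horizon, of the model in which arcs are reversed and times are negated, so that Lemma~\ref{lem:runs} applies to them. If $w$ leaves while pointing to $v$, we assign it the time $a_w = p_v - d_{c_w c_v}$.

\begin{lemma} \label{lem:exchange}
Up to null sets, $H \mapsto H^*$ is an $m$-preserving bijection from the finite sets that clear onto the finite sets that clear in reverse. The cycles of $H^*$ are those of $H$ with the opposite orientation, and the inverse map is given by the assigned times.
\end{lemma}

\begin{proof}
Fix labeled items, their classes, and a permutation $\sigma$ such that $(c_{\sigma(v)}, c_v) \in \E$ for each $v$. The map $a \mapsto p$ in~\eqref{eq:exchange} permutes and translates coordinates, so it preserves the Lebesgue measure. Say that $v$ \emph{envies} $w$ if
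\begin{equation} \label{eq:envy}
a_w + d_{c_w c_v} < p_v.
\end{equation}
A cycle of $\sigma$ can be removed exactly when none of its members envies a remaining item. Hence $H$ clears with permutation $\sigma$ if and only if the cycles of $\sigma$ can be ordered so that items only envy items of strictly earlier cycles.

In reverse, the value of $\sigma^{-1}(w)$ to $w$ is $a_w$. Thus $w$ prefers $v$ to $\sigma^{-1}(w)$ if and only if $p_v - d_{c_w c_v} > a_w$, which is again~\eqref{eq:envy}. The same ordering condition, read backwards, therefore says that $H^*$ clears in reverse with permutation $\sigma^{-1}$. By Lemma~\ref{lem:runs}(a), at most one permutation occurs in each direction. The result follows by summing over permutations, classes, and numbers of items.
\end{proof}

\subsection{Invariance} \label{subsec:invariance}

Let $M$ be $e^{-\Lambda T}$ times the product of $m_T$ and the law of the Poisson arrivals after time $T$. This measure on complete configurations does not depend on $T$, because the law of the arrivals in $(T,T']$ is $e^{-\Lambda(T'-T)} m$. For each non-negative measurable function $F$, we have
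\begin{equation} \label{eq:mecke}
\int \sum_{H \subseteq \omega, \ H \text{ finite}} F(H, \omega \setminus H) \, M(d\omega) = \iint F(H, \omega') \, m(dH) \, M(d\omega').
\end{equation}
For a Poisson process, this is the multivariate Mecke equation~\cite[Chapter~4]{LP17}; for $m_T$, it follows from $\binom{k+l}{k}/(k+l)! = 1/(k!\,l!)$. For each proper horizon $\tau$, we let
\[
\nu_\tau(d\omega) = \one\{\omega \text{ has no cycle at horizon } \tau\} \, e^{\lambda \cdot q^\tau(\omega)} \, M(d\omega).
\]
The measure $\nu_0$ is the product of $\nu$ and the law of future arrivals. Shifting all times by $t$ maps $\nu_\tau$ to $\nu_{\tau + t\one}$.

\begin{proposition} \label{prop:invariance}
If $\tau \le \tau'$ are proper horizons, the image of $\nu_\tau$ by $S_{\tau'}$ is $\nu_{\tau'}$.
\end{proposition}

\begin{proof}
We split $\omega$ into $\omega' = S_{\tau'}\omega$ and the set $H$ of removed items, and we apply~\eqref{eq:mecke}. Fix $\omega'$ with no cycle at horizon $\tau'$, and write $q' = q^{\tau'}(\omega')$ and $q = q^\tau(H \cup \omega') \le q'$. Up to a null set, a run of $H \cup \omega'$ at horizon $\tau'$ removes exactly $H$ if and only if
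\begin{equation} \label{eq:removed}
H \text{ clears and } p_v < q'_{c_v} \text{ for each } v \in H.
\end{equation}
It therefore suffices to prove that
\begin{equation} \label{eq:one}
\int \one\{\text{\eqref{eq:removed} holds}\} \, \one\{H \cup \omega' \text{ has no cycle at horizon } \tau\} \, e^{-\lambda \cdot (q' - q)} \, m(dH) = 1.
\end{equation}

Let $\Xi$ be a Poisson process on $\{(j,p) : p < q'_j\}$, with rate $\lambda_j$ for class $j$. The exponential in~\eqref{eq:one} is the probability that $\Xi$ has no item $(j,p)$ with $p \ge q_j$. By Lemma~\ref{lem:exchange} and the Mecke equation for $\Xi$, the left-hand side of~\eqref{eq:one} is the expected number of finite sets $H^* \subseteq \Xi$ such that
\begin{itemize}
\item[(i)] $H^*$ clears in reverse, which defines $H$ and $q$;
\item[(ii)] each $(j,p) \in \Xi \setminus H^*$ satisfies $p < q_j$;
\item[(iii)] $H \cup \omega'$ has no cycle at horizon $\tau$.
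\end{itemize}
We show that, almost surely, there is exactly one such set.

By Lemma~\ref{lem:runs}(a) and~(c), the cycles of the reverse runs of $\Xi$ form a partition of $\Xi$. Each item thus has an assigned time, and envy is defined on $\Xi$ by~\eqref{eq:envy}. Write $C \prec C'$ if a member of cycle $C$ envies a member of cycle $C'$. A reverse run can remove $C'$ exactly when it has removed each $C \prec C'$. Hence $\prec$ is acyclic, and the sets removed by reverse runs are the finite unions of cycles that contain the predecessors of each of their cycles. Call these sets \emph{closed}. The set $\Xi_+ = \{(j,p) \in \Xi : p \ge \tau_j\}$ is finite, so there is a smallest closed set that contains it.

The items of $\Xi$ already precede all offers from $\omega'$ to their class. Condition~(ii) therefore says that $\Xi_+ \subseteq H^*$ and that no item outside $H^*$ envies an item of $H$. The latter property means that the reverse run of $H^*$ is also a reverse run of $\Xi$. Consequently, (i) and~(ii) hold if and only if $H^*$ is closed and contains $\Xi_+$.

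Assume that this is the case, so that~\eqref{eq:removed} holds. A cycle of $H \cup \omega'$ at horizon $\tau$ is also a cycle at horizon $\tau'$, and hence one of the cycles removed when $H$ clears, by Lemma~\ref{lem:runs}(a). One of these cycles, say $C$, is a cycle of $H \cup \omega'$ at horizon $\tau$ if and only if its members $v$ envy nobody in $H$ and satisfy $p_v \le \tau_{c_v}$. Almost surely, this means that $C$ is $\prec$-maximal in $H^*$ and does not meet $\Xi_+$. Condition~(iii) thus says that each maximal cycle of $H^*$ meets $\Xi_+$. This holds if and only if $H^*$ is the smallest closed set containing $\Xi_+$, which proves~\eqref{eq:one}.
\end{proof}

\subsection{Normalization constant} \label{subsec:constant}

Let $h_j$ be the first arrival time of class $j$ in a complete configuration $\omega$, and let $u = h - q^\tau(\omega)$. In these coordinates, the absence of cycles becomes a system of linear inequalities.

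\begin{proposition} \label{prop:coordinates}
Let $\tau$ be a proper horizon. Under $\nu_\tau$, the vector $u$ has density $(\prod_i \lambda_i) e^{-\lambda \cdot u}$ on $\Po(d)$, and
\begin{equation} \label{eq:path}
h_j = \min\{\tau_i + u(\gamma) + d(\gamma) : i \in \V, \ \gamma \text{ a path from } i \text{ to } j\}, \qquad j \in \V.
\end{equation}
Given $u$, the other class-$j$ items form a Poisson process with rate $\lambda_j$ on $(h_j, \infty)$, independently across classes.
\end{proposition}

\begin{proof}
Letting $T \to -\infty$ in the definition of $M$ shows that, under $M$, the vector $h$ has density $(\prod_i \lambda_i) e^{-\lambda \cdot h}$ and is followed by independent Poisson processes. The vector $q = q^\tau(\omega)$ depends only on $h$. Call an arc $(i,j)$ \emph{tight} if $h_i + d_{ij} = q_j$. There is no cycle if and only if no circuit consists of tight arcs. For each circuit $\gamma$, we have
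\begin{equation} \label{eq:slack}
u(\gamma) + d(\gamma) = \sum_{(i,j) \in \gamma} (h_i + d_{ij} - q_j),
\end{equation}
and the terms on the right are non-negative. There is thus no cycle if and only if $u \in \Po(d)$.

Given $u \in \Po(d)$, the equations $h_j = u_j + \min(\tau_j, \min_i (h_i + d_{ij}))$ are the Bellman equations of a shortest-path problem whose circuits have positive length. The vector~\eqref{eq:path} is finite by strong connectivity and solves them. Any solution is at most~\eqref{eq:path}, and following tight arcs backwards from $j$ gives a path that achieves equality. Hence $h \mapsto u$ is a bijection from the cycle-free vectors onto $\Po(d)$. It is piecewise affine, with linear part $I - A$, where $A$ is the nilpotent adjacency matrix of the forest of tight arcs. Its Jacobian is therefore one. We conclude by noting that $e^{\lambda \cdot q} e^{-\lambda \cdot h} = e^{-\lambda \cdot u}$.
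\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Invariance follows from Proposition~\ref{prop:invariance} with $\tau = 0$ and $\tau' = t\one$. The total mass is given by Proposition~\ref{prop:coordinates}.

Assume~\eqref{eq:stability}. There is then $\varepsilon > 0$ such that $\lambda \cdot z \ge \varepsilon |z|$ whenever $z(\gamma) \ge 0$ for each circuit $\gamma$. Taking $z = u + |d|\one$ and $\kappa = \Lambda + n\varepsilon$ yields
\begin{equation} \label{eq:coercive}
\lambda \cdot u \ge \varepsilon |u| - \kappa |d|, \qquad d \in \R^\E, \quad u \in \Po(d).
\end{equation}
Hence $Z(d) < \infty$, and $\pi$ is an invariant probability measure with $\pi(\varnothing) > 0$. By Kac's lemma, $\varnothing$ is a positive recurrent state of the chain observed at integer times. It is also aperiodic. Starting from $\varnothing$, the law at time $t$ dominates $e^{-\Lambda t} m_0$ on the cycle-free states with ages less than $t$. The chain therefore reaches $\varnothing$ from $\pi$-almost every state, and the renewal theorem gives convergence to $\pi$ from $\varnothing$ along integer times. This extends to all times because the total variation distance to $\pi$ is non-increasing.

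If~\eqref{eq:stability} fails, there is $z \neq 0$ with $\lambda \cdot z \le 0$ and $z(\gamma) \ge 0$ for each circuit $\gamma$. Under any policy, the sum of $z_{c_v}$ over the items present at time $t$ is at most its sum over all arrivals up to $t$. By the central limit theorem, the latter is below $-\sqrt t$ with a probability that stays bounded away from zero as $t \to \infty$. The number of items is then not tight.
\end{proof}

\section{Performance evaluation} \label{sec:performance}

Sections~\ref{subsec:waiting} and~\ref{subsec:rates} give the performance metrics of a stable system. Section~\ref{subsec:paired} treats paired arrivals, and Section~\ref{subsec:discussion} discusses the results. The proofs of the three theorems of this section are in the appendix.

\subsection{Number of unmatched items and waiting time} \label{subsec:waiting}

\begin{corollary} \label{coro:waiting}
Assume~\eqref{eq:stability}. Let $U$ have a density proportional to $e^{-\lambda \cdot u}$ on $\Po(d)$, and let $X_j$ be the maximum of $-U(\gamma) - d(\gamma)$ over the paths $\gamma$ that end at $j$. A state with law $\pi$ is obtained as follows. If $X_j < 0$, class $j$ is absent. Otherwise its oldest item has age $X_j$, and the other ages form an independent Poisson process with rate $\lambda_j$ on $(0, X_j)$. The stationary waiting time $T_j$ of class-$j$ items satisfies
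\begin{equation} \label{eq:waiting}
\Ex[(T_j - s)^+] = \Ex\big[(\lambda_j^{-1} + X_j - s) \, \one\{X_j > s\}\big], \qquad s \ge 0.
\end{equation}
\end{corollary}

\begin{proof}
The first part is Proposition~\ref{prop:coordinates} with $\tau = 0$ and $X = -h$. By Little's law, $\lambda_j \Ex[(T_j - s)^+]$ is the mean number of class-$j$ items older than $s$, which gives~\eqref{eq:waiting}.
\end{proof}

\subsection{Matching rates} \label{subsec:rates}

A \emph{transfer} along $(i,j)$ occurs when a class-$j$ item receives from a class-$i$ item. The \emph{matching rate} $r_{ij}(d)$ is the long-run number of such transfers per time unit. It exists by regeneration if the system is stable. Since each item gives once and receives once, $r(d)$ belongs to the polytope
\[
\Ra = \Big\{ r \in [0,\infty)^\E : \sum_{i} r_{ij} = \sum_{k} r_{jk} = \lambda_j \text{ for each } j \in \V \Big\}.
\]

\begin{theorem} \label{theo:rates}
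Assume~\eqref{eq:stability}. The function $\log Z$ is finite and concave on $\R^\E$. It is differentiable at each $d \in [0,\infty)^\E$, and
\begin{equation} \label{eq:rates}
r_{ij}(d) = \frac{\partial \log Z}{\partial d_{ij}}(d), \qquad (i,j) \in \E.
\end{equation}
\end{theorem}

Finding delays that achieve given rates $r$ thus amounts to maximizing the concave function $d \mapsto \log Z(d) - r \cdot d$. This problem has a solution as soon as $r$ is feasible and positive.

\begin{theorem} \label{theo:design}
Assume~\eqref{eq:stability}.
\begin{itemize}
\item[(a)] For each $r \in \Ra$ with positive coordinates, there is $d \in [0,\infty)^\E$ such that $r(d) = r$. If $\E$ and $r$ are symmetric, $d$ can be chosen symmetric, so that cycles have at most two items.
\item[(b)] Let $f \in [0,\infty)^\E$ be a vector of transfer costs, and let $d = \beta f$ with $\beta > 0$. Then
\[
r(d) \cdot f \le \min_{r \in \Ra} r \cdot f + \frac{n}{\beta},
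\]
and the mean number of items is $O(1 + \beta)$, with a constant that depends on the graph, $\lambda$, and $f$.
\end{itemize}
\end{theorem}

\subsection{Bipartite model with paired arrivals} \label{subsec:paired}

Now consider a connected undirected bipartite graph on a set $\I$ of customer classes and a set $\K$ of server classes. Each edge is seen as two arcs with the same delay, and $\lambda(\I) = \lambda(\K) = 1$. Condition~\eqref{eq:stability} cannot hold here. As in~\cite{ABMW17,CD21}, we instead let one customer and one server arrive in each time slot, with independent classes drawn from $\lambda$.

The policy measures ages with two randomized clocks. In each slot, the two new items first receive age zero. An exponential variable with mean one is then added to the ages of all customers, and an independent one to the ages of all servers. Finally, cycles are removed until none remains. For $d = 0$, this is the FCFM policy of~\cite{CD21}. Let $\bar Z(d)$ be defined as in~\eqref{eq:Z}, except that one coordinate $u_o$ is set to zero and the integral is over the other $n-1$ coordinates.

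\begin{theorem} \label{theo:paired}
Assume that $\lambda(\A) < \lambda(\N(\A))$ for each non-empty set $\A \subsetneq \I$. For each symmetric $d \in [0,\infty)^\E$, the model with paired arrivals is stable. Its limiting distribution is the restriction of $\nu / \bar Z(d)$ to the states with as many customers as servers, and its matching rates per slot are given by~\eqref{eq:rates} with $\bar Z$ in place of $Z$. Each symmetric $r \in \Ra$ with positive coordinates is achieved by some symmetric $d \in [0,\infty)^\E$.
\end{theorem}

\subsection{Scope and related work} \label{subsec:discussion}

\paragraph{Scope}

The proofs use Poisson arrivals (or the exponential clocks of Section~\ref{subsec:paired}) and priorities that grow with slope one in the waiting time. The policy is not greedy in general, as an item may ignore a feasible exchange while it points to an item that cannot leave yet. Outside the symmetric case, a cycle may have up to $n$ items. We make no claim about the time complexity of evaluating~\eqref{eq:Z}.

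\paragraph{Related work}

The closest results are the FCFM product forms of~\cite{ABMW17,MBM21}, from which we borrow the idea of exchanging positions and reversing time. The new ingredients are the shifted exchange~\eqref{eq:exchange} along cycles, the counting argument behind~\eqref{eq:one}, and the shortest-path coordinates~\eqref{eq:path}. The order-independent approach of~\cite{C21} covers a different directed variant, in which an incoming item is matched with a single waiting item.

Stabilizability of multi-way matching is studied for general hypergraphs in~\cite{M26,NB26}. Our contribution on this point is that the earliest-offer policy attains the stability region with an explicit stationary law. For pairwise matching, \cite{CMVB} shows by a convexity argument that each interior point of the polytope of matching rates is achieved by some stable policy, and it establishes a trade-off between regret and delay. Theorem~\ref{theo:design} achieves these points with fixed scores and known waiting-time distributions. The proof of its part~(a) follows the variational proof of Minkowski's existence theorem for polytopes, and its part~(b) is analogous to a standard bound for Boltzmann distributions on convex sets~\cite{KV06}.

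\section{Numerical evaluation} \label{sec:numerical}

We evaluate the formulas exactly on two toy examples.

\paragraph{Two-way and three-way exchanges}

Let $\V = \{1,2,3\}$, with arcs $(1,2)$, $(2,1)$, $(2,3)$, $(3,2)$, and $(3,1)$, and let $d = 0$. The circuits have class sets $\{1,2\}$, $\{2,3\}$, and $\{1,2,3\}$. The system is stable if and only if the three numbers
\[
\alpha_1 = \lambda_2 - \lambda_3, \qquad \alpha_2 = \lambda_2 - \lambda_1, \qquad \alpha_3 = \lambda_1 + \lambda_3 - \lambda_2
\]
are positive. The sums $Y_1$, $Y_2$, $Y_3$ of $U$ over the three circuits are then independent and exponential with these rates, and $Z = \lambda_1\lambda_2\lambda_3 / (\alpha_1\alpha_2\alpha_3)$. Corollary~\ref{coro:waiting} gives
\[
X_1^+ = \big(Y_2 - Y_3 + (Y_1 - Y_3)^+\big)^+, \qquad X_2^+ = (Y_3 - Y_1 - Y_2)^+, \qquad X_3^+ = (Y_1 - Y_3)^+.
\]
For $\lambda = (2,3,2)$, the system is empty with probability $\frac1{12}$, and the mean waiting times are $\frac54$, $\frac13$, and $\frac34$. The same values follow from~\eqref{eq:word}, the cycle-free sequences being those over $\{2\}$ and those over $\{1,3\}$.

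\paragraph{Scores with paired arrivals}

Consider the complete bipartite graph on $\I = \{1,2\}$ and $\K = \{A,B\}$, with all arrival probabilities equal to $\frac12$. The preferred edges $1$--$A$ and $2$--$B$ have delay zero, and the other two have delay $\beta$. Setting $u_2 = 0$ and integrating over $u_A$ and $u_B$ yields
\[
\bar Z = \frac14 \int_\R e^{-(|u_1| - 2\beta)^+/2} \, du_1 = 1 + \beta.
\]
The system is thus empty with probability $1/(1+\beta)$. Since $\beta$ appears on both arcs of each non-preferred edge, the fraction of non-preferred matches is half the derivative of $\log \bar Z$, that is, $1/(2 + 2\beta)$. It drops from $50\%$ under FCFM to $5\%$ at $\beta = 9$.

\appendix

\section*{Appendix: Proofs of the results of Section~\ref{sec:performance}}

For $b, b' \in \R^\V$, replacing each $d_{ij}$ with $\tilde d_{ij} = d_{ij} + b_i + b'_j$ translates $\Po(d)$ by $-(b + b')$, so that
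\begin{equation} \label{eq:gauge}
\log Z(\tilde d) = \log Z(d) + \lambda \cdot (b + b').
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theo:rates}]
The set $\Po(d)$ is open and non-empty, so~\eqref{eq:coercive} gives $0 < Z(d) < \infty$. The function $(u,d) \mapsto e^{-\lambda \cdot u} \one\{u \in \Po(d)\}$ is log-concave, and marginals of log-concave functions are log-concave~\cite{P73}. Hence $\log Z$ is concave. Now fix $d \ge 0$ and an arc $(i,j)$. Let $e_{ij}$ be the corresponding unit vector and $\partial^-_{ij}$ the left partial derivative.

\emph{Step 1: counting transfers on the clock of class $j$.}
Let $\tau(s)$ be the horizon with coordinate $j$ equal to $s$ and all others infinite. Let $\omega_0$ have law $\nu_{\tau(0)}/Z(d)$. For $s \ge 0$, the configuration $\omega_s = S_{\tau(s)}\omega_0$ has law $\nu_{\tau(s)}/Z(d)$ by Proposition~\ref{prop:invariance}. Let $N(t)$ be the number of transfers along $(i,j)$ between $\omega_0$ and $\omega_t$, and let
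\[
\xi(s) = h_i(\omega_s) + d_{ij} - s.
\]
In $\omega_s$, each class other than $j$ has an incoming tight arc. As tight arcs form no circuit, class $j$ has none. Thus $q_j = s$, $\xi(s) > 0$, and there is a tight path from $j$ to $i$. By~\eqref{eq:slack}, $\xi(s)$ is the minimum of $u(\gamma) + d(\gamma)$ over the circuits that contain $(i,j)$. Proposition~\ref{prop:coordinates} then gives
\begin{equation} \label{eq:gap}
\Prob(\xi(s) \le \eta) = 1 - \frac{Z(d - \eta e_{ij})}{Z(d)}, \qquad \eta > 0.
\end{equation}

The function $\xi$ decreases with slope one, apart from finitely many upward jumps in each bounded interval. A transfer along $(i,j)$ occurs at $s$ if and only if $\xi(s-) = 0$, since this is when $(i,j)$ becomes tight and closes the tight path from $j$ to $i$. Therefore, almost surely,
\[
N(t) = \lim_{\eta \downarrow 0} \frac1\eta \int_0^t \one\{\xi(s) \le \eta\} \, ds.
\]
For $\eta \le 1$, the expression under the limit is at most the number of class-$i$ items of $\omega_0$ whose offer to class $j$ falls in $(0, t+1]$. By Proposition~\ref{prop:coordinates}, this number is stochastically at most one plus a Poisson variable with mean $\lambda_i(t+1)$. Dominated convergence and~\eqref{eq:gap} yield $\Ex[N(t)] = t \, \partial^-_{ij} \log Z(d)$. The same bound shows that the variables $N(t)/t$, $t \ge 1$, are uniformly integrable.

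\emph{Step 2: returning to real time.}
Take $\omega_0 = S_{\tau(0)}\omega$, where $\omega$ has law $\nu_0/Z(d)$ and describes the stationary system. Let $B(t)$ be the number of transfers along $(i,j)$ between $S_{t\one}\omega$ and $S_{\tau(t)}\omega$. It is finite, and its law does not depend on $t$. By Lemma~\ref{lem:runs}, the real system makes $B(0) + N(t) - B(t)$ such transfers during $(0,t]$. Hence $N(t)/t \to r_{ij}(d)$ in probability, and Step~1 gives $r_{ij}(d) = \partial^-_{ij} \log Z(d)$.

\emph{Step 3: differentiability.}
Let $g$ be a supergradient of $\log Z$ at $d$. Then $g_{ij} \le \partial^-_{ij} \log Z(d) = r_{ij}(d)$ for each arc. By~\eqref{eq:gauge}, we also have $\sum_i g_{ij} = \lambda_j = \sum_i r_{ij}(d)$ for each $j$. Thus $g = r(d)$. A concave function with a unique supergradient at a point is differentiable there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:design}]
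Let $\val(d) = \min_{r \in \Ra} r \cdot d$. A minimizer is a circulation, so it is a combination of circuits with weights $\alpha_\gamma \ge 0$ such that $\sum_\gamma \alpha_\gamma \one_\gamma = \lambda$. Hence
\begin{equation} \label{eq:dual}
\lambda \cdot u + \val(d) = \sum_\gamma \alpha_\gamma \, (u(\gamma) + d(\gamma)) \ge 0, \qquad u \in \Po(d).
\end{equation}

(a) Since $r \in \Ra$, the function $\Phi(d) = \log Z(d) - r \cdot d$ is unchanged by the substitutions in~\eqref{eq:gauge}. By linear-programming duality, one of them brings any $d \in \R^\E$ into the closed set $D = \{d \ge 0 : \val(d) = 0\}$. For $d \in D$, inequalities~\eqref{eq:coercive} and~\eqref{eq:dual} bound the integrand of~\eqref{eq:Z} by $\exp(-(\varepsilon|u| - \kappa|d|)^+)$. It follows that
\[
\Phi(d) \le O(1) + n \log(1 + |d|) - |d| \min_{(i,j) \in \E} r_{ij}, \qquad d \in D.
\]
Therefore $\Phi$ attains its maximum over $\R^\E$ at some $d \in D$, and Theorem~\ref{theo:rates} gives $r(d) = r$. If $\E$ and $r$ are symmetric, reversing circuits shows that $\Phi$ takes the same value at $d$ and at its transpose. By concavity, their average is also a maximizer.

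(b) Since $\Po(td) = t\Po(d)$ for $t > 0$, we have $Z(td) = t^n (\prod_i \lambda_i) \int_{\Po(d)} e^{-t\lambda \cdot u} du$. Taking the logarithmic derivative at $t = 1$ gives
\[
r(d) \cdot d = n - \Ex[\lambda \cdot U].
\]
With~\eqref{eq:dual}, we obtain $r(d) \cdot d \le n + \val(d)$, which is the first claim. We also obtain $\Ex[\lambda \cdot U] \le n$, so that $\Ex|U| \le (n + \kappa\beta|f|)/\varepsilon$ by~\eqref{eq:coercive}. As $X_j \le |U|$, Corollary~\ref{coro:waiting} bounds the mean number of items by $n + \Lambda \, \Ex|U|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:paired}]
Let $z$ be equal to $1$ on $\K$ and $-1$ on $\I$. Both $\Po(d)$ and $\lambda \cdot u$ are invariant under translation along $z$. Hence $\bar Z$ does not depend on the class $o$ and satisfies~\eqref{eq:gauge}. Assigning a small flow to each edge and applying Hall's theorem to the remaining rates gives a positive symmetric $r^\circ \in \Ra$. We have $\lambda \cdot u = \sum r^\circ_{ik}(u_i + u_k)$, where the sum is over the edges, and $u_i + u_k \ge -|d|$ on $\Po(d)$. As the graph is connected, \eqref{eq:coercive} holds on $\{u_o = 0\}$ for suitable $\varepsilon$ and $\kappa$. Thus $\log \bar Z$ is finite and concave on $\R^\E$.

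\emph{Step 1: one clock at a time.}
Apply Proposition~\ref{prop:invariance} with $\tau = 0$ and with $\tau'$ equal to $0$ on $\I$ and $t$ on $\K$. Since $\lambda(\I) = \lambda(\K)$, shifting the customers' times by $-t$ maps $\nu_{\tau'}$ to $\nu_0$. The measure $\nu$ is therefore invariant for the process in which only customers arrive, at Poisson instants, and only customers age. Let $A$ be the kernel that adds a customer with age zero, and $G_s$ the kernel that ages customers by $s$ and removes cycles. Conditioning on the last arrival before $t$ gives
\begin{equation} \label{eq:last}
\nu = e^{-t} \nu G_t + \int_0^t e^{-s} \, \nu A G_s \, ds.
\end{equation}
Hence $\nu Q \le \nu$, where $Q = \int_0^\infty e^{-s} A G_s \, ds$. The same holds for the analogous kernel $Q'$ for servers. By Lemma~\ref{lem:runs}(a), the kernel of a time slot is $QQ'$.

Let $L$ be the number of customers minus the number of servers, and $\nu^\ell$ the restriction of $\nu$ to $\{L = \ell\}$. We have $\nu^\ell Q \le \nu^{\ell+1}$ and $\nu^{\ell+1} Q' \le \nu^\ell$. All measures $\nu^\ell$ thus have the same mass $\mu \in (0,\infty]$.

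\emph{Step 2: normalization.}
Write $u = v + sz$ with $v_o = 0$. By Proposition~\ref{prop:coordinates}, for each integer $\ell \ge 0$,
\[
(2\ell + 1)\mu = \Big(\prod_i \lambda_i\Big) \int_{\Po(d) \cap \{v_o = 0\}} e^{-\lambda \cdot v} \int_\R \Prob(|L| \le \ell \mid u = v + sz) \, ds \, dv.
\]
Let $b = 1 + |v| + |d|$. Paths alternate between $\I$ and $\K$, so~\eqref{eq:path} gives $-h_i = s^+ + O(b)$ for $i \in \I$ and $-h_k = (-s)^+ + O(b)$ for $k \in \K$. Given $u$, and up to a constant of size at most $n$, the variable $L$ is then a difference of independent Poisson variables. It has mean $s + O(b)$ and variance $|s| + O(b)$. The fourth-moment inequality bounds the conditional probability by $O(s^{-2})$ once $|s|$ exceeds a suitable multiple of $\ell + b$. The inner integral is thus $O(\ell + b)$. For fixed $v$, Chebyshev's inequality shows that it is $2\ell(1 + o(1))$ as $\ell \to \infty$. Dominated convergence gives $\mu = \bar Z(d)$.

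The finite measures $\nu^0 QQ' \le \nu^0$ have the same mass, so they are equal. The empty state has positive mass and is aperiodic, and the chain reaches the cycle-free states with $L = 0$ from it with a positive density. Stability follows as in the proof of Theorem~\ref{theo:main}.

\emph{Step 3: matching rates.}
By symmetry, it suffices to consider an arc $(k,j)$ with $j \in \I$. Define $\tau(s)$ and $N(t)$ for this arc as in the proof of Theorem~\ref{theo:rates}. A shift of the customers' times preserves $\nu_{\tau(s)}$, commutes with $S_{\tau(s)}$, and translates $u$ along $z$. Hence $\nu_{\tau(s)}$ is the product of the Lebesgue measure and a measure $\bar\nu_s$ of mass $\bar Z(d)$ on configurations modulo these shifts, and $S_{\tau(s)}$ maps $\bar\nu_0$ to $\bar\nu_s$. As $\xi$ and $N$ are unaffected by the shifts, Step~1 of that proof applies under $\bar\nu_0/\bar Z(d)$. It shows that $N(t)/t$ is uniformly integrable, with mean $\partial^-_{kj} \log \bar Z(d)$.

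It remains to identify the limit of $N(t)/t$. Start from a configuration $\omega$ under $\nu_0$, whose image by $S_{\tau(0)}$ is $\nu_{\tau(0)}$. Advance the clock of each side to just before its next arrival. By~\eqref{eq:last}, the resulting measure on states is absolutely continuous with respect to $\nu$. Then apply $Q$ or $Q'$ a total of $|L|$ times, using the next items of $\omega$, to obtain a measure that is absolutely continuous with respect to $\nu^0$. From there, the remaining classes and interarrival times of $\omega$ drive the slotted chain. Almost everywhere, this chain empties at renewal instants with finite mean spacing, makes transfers along $(k,j)$ at rate $r_{kj}(d)$, and has a server clock equal to $\ell(1 + o(1))$ after $\ell$ slots. By Lemma~\ref{lem:runs}, the pairs that are formed do not depend on the order of removal. Up to an additive constant, $N(t)$ counts those with classes $k$ and $j$ whose server has arrival time at most $t - d_{kj}$. Therefore $N(t)/t \to r_{kj}(d)$ almost everywhere, and $r_{kj}(d) = \partial^-_{kj} \log \bar Z(d)$.

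Step~3 of the proof of Theorem~\ref{theo:rates} now gives $r(d) = \nabla \log \bar Z(d)$ at each symmetric $d \ge 0$. Finally, the proof of Theorem~\ref{theo:design}(a), applied on $\{u_o = 0\}$, provides a symmetric non-negative maximizer of $\log \bar Z(d) - r \cdot d$. This maximizer satisfies $r(d) = r$.
\end{proof}

\end{document}
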